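# Near-Optimal Transport of a Large Synchronous Swarm Using Only Own-Bin Head Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much an agent must sense for its swarm to reach a desired formation at the optimal transport cost. At most $\bar m$ anonymous, memoryless agents move synchronously on a known, fixed, connected graph of $n$ bins, whose two-way edges have positive integer costs at most $c$. They exchange no messages and sample their moves independently. Each agent senses only the number of agents in its own bin, with an error of at most $\eta$ that is common to the bin. We prove that this number and a common clock suffice. For every formation and initial distribution, with probability at least $1-\delta$, the swarm stops after $\mathrm{poly}(n,c,\log\bar m)$ steps. Both the number of misplaced agents and the excess over the optimal transport cost are then at most $\mathrm{poly}(n,c,\log\bar m)(\eta+\log(1/\delta))$. Without a clock, and up to factors of the same kind, a time-invariant policy attains error and excess $\bar m/\gamma$ at time $\gamma$, for $1\le\gamma\le\bar m^{1/3}$ and $\eta\le\sqrt{\bar m/\gamma}$, although it does not stop. A lower bound on path graphs shows that this trade-off is optimal for time-invariant local policies, up to such factors. The polynomials have high degree, so the guarantees concern very large swarms.

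## I. Introduction

A very large swarm is most easily steered through its density. Space is divided into bins, and every agent draws its next bin from a row of a Markov matrix [1], [2]. One would like such a guidance law to be:

- **Economical:** The cost of the whole maneuver should be close to the optimal transport cost, which even a central planner must pay.
- **Local:** An agent should need neither messages nor an estimate of the swarm elsewhere.
- **Memoryless:** Its move should depend on the present observation, and not on its identity or history.
- **Fast and robust:** The duration should grow slowly with the swarm size, and sensing errors should have a bounded effect.

The first requirement seems incompatible with the next two, because the optimal direction of travel along an edge depends on distant bins. In this paper, we prove that the conflict disappears as a synchronous swarm grows on a fixed graph.

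### A. Literature Review

Open-loop guidance uses a Markov matrix whose stationary distribution is the desired formation [1]. Bandyopadhyay, Chung, and Hadaegh closed the loop in two ways. Their optimal transport algorithm (PSG–OT) solves a linear program for the current swarm distribution [3]. Their inhomogeneous Markov chain algorithm (PSG–IMC) withstands estimation errors better, but minimizes a per-step cost in place of the cost of the maneuver [2]. Both require each agent to estimate the entire swarm distribution.

Later work removed this requirement by using the densities of neighboring bins [4], [5], or the density at the agent's own location [6]. These laws converge, but to our knowledge their total cost has not been shown to approach the optimal transport cost. Distributed methods that aim at this cost let agents store and exchange dual variables [7] or maintain local transport plans [8]. In a continuum model, Emerick, Chhatoi, and Bamieh showed that deterministic pointwise controllers lack strong stability and natural symmetries [9]. Our policies lie outside that class, since they are stochastic, act on a finite graph, and are discontinuous in the count.

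The idea of using positions as messages or memory comes from distributed computing. Robots can communicate by moving [10]. Oblivious robots can compute if they observe the whole configuration [11] or measure nearby positions precisely [12]. Number-conserving cellular automata can be universal [13]. Closest to our sensing model, Bouchard, Dieudonné, and Pelc gather agents that see only the number of agents at their node [14]. Their agents have distinct labels and unbounded memory. Our agents have neither, so those in one bin can be separated only by independent sampling, which makes every transfer noisy.

### B. Main Contributions

First, we construct Markov matrices under which the bin counts emulate a network of processors (Section III). The residue of a count stores a register. By the Chinese remainder theorem, one transfer of agents can rewrite the sender's register and add an unrelated message to the receiver's. Each step also erases the sampling noise of the previous step, so no initialization is needed.

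Second, we present Probabilistic Swarm Guidance using Head Counts (PSG–HC). With a common clock, it reaches any formation in polylogarithmic time, with polylogarithmic error and excess cost (Theorem 6). This holds on a fixed graph with integer costs, when the counting errors are polylogarithmic and common to each bin. PSG–OT can have error or excess of order $\sqrt m$ for $m$ agents, even with exact global feedback (Remark 3). The emulated network runs the classical scaling approach to minimum-cost flow [15], [16], adapted to small registers and an unknown swarm size.

Third, we determine what the clock and the count contribute. Without a clock, excess and error of order $\bar m^{2/3}$, up to polylogarithmic factors, are still attainable at a prescribed time (Theorem 7). However, no time-invariant local policy can make the product of time and excess sublinear in $m$ on every graph. Without feedback, error or excess linear in $m$ is unavoidable on two bins (Theorem 8).

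Section II states the problem, Section III constructs the Markov matrices, and Section IV analyzes PSG–HC. Section V removes the clock, Section VI proves the lower bounds, and Section VII concludes. The Appendix contains standard tools.

### C. Notations

The time instant is a subscript $k\ge0$, and bin indices appear in square brackets. We write $[s]=\{0,\dots,s-1\}$. Throughout,

$$\Lambda=\big(nc\log_2(2\bar m)\big)^{a_0},$$

where $a_0$ is a sufficiently large absolute constant. A quantity is *polynomial* if it is at most $(nc\log_2(2\bar m))^{O(1)}$, with an absolute exponent.

| Symbol | Meaning |
|---|---|
| $N_k,\ \hat N_k$ | True and sensed bin counts |
| $e_k$ | Formation error, in agents |
| $W,\ J_k$ | Optimal transport cost, and cost spent before instant $k$ |
| $q$ | Resolution of the registers, in agents |
| $U$ | Bound on the signal traffic per instant |
| $T,\ \sigma_j$ | Cycle length, and transport scales |

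## II. Preliminaries and Problem Statement

**Definition 1** *(Bins and Costs).* The bins $1,\dots,n$, with $n\ge2$, are the vertices of a fixed connected graph. Each edge gives two arcs. Moving one agent along the arc $(i,\ell)$ costs $C[i,\ell]\in\{1,\dots,c\}$, and staying is free. The costs need not be symmetric. □

**Definition 2** *(Formation Error).* The desired formation $\Theta$ is any probability vector on the bins. Its support need not be connected. If $N_k[i]$ of the $m$ agents are in bin $i$ at instant $k$, the error is $e_k=N_k-m\Theta$. □

**Assumption 1** *(Prior Information).* The agents know the graph, $C$, $\Theta$, the error bound $\eta$ below, and a number $\bar m\ge\max(m,2)$. They do not know $m$. Each agent knows which bin it occupies. □

**Assumption 2** *(Head-Count Feedback).* At instant $k$, all agents in bin $i$ obtain the same nonnegative integer $\hat N_k[i]$, with $|\hat N_k[i]-N_k[i]|\le\eta$. The errors may be chosen adversarially from the past. □

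A *head-count policy* specifies the row $M_k[i,\cdot]$ of the Markov matrix as a function of $i$, $k$, and $\hat N_k[i]$. It is *time-invariant* if it does not use $k$. All agents sample their rows independently and complete their moves before instant $k+1$.

**Definition 3** *(Optimal Transport Cost).* Let $b\in\mathbb R^n$ have sum zero. A flow for $b$ is a nonnegative function on the arcs whose outflow minus inflow at each bin $i$ is $b[i]$. The least cost of such a flow is $W(b)$. □

The function $W$ is subadditive, and

$$\tfrac12\|b\|_1\le W(b)\le\tfrac{nc}{2}\|b\|_1. \tag{1}$$

Let $J_k$ be the total cost of all transitions before instant $k$, and put

$$\Phi_k=J_k+W(e_k). \tag{2}$$

By subadditivity, a single transition changes $W$ by at most $c$ and raises $\Phi$ by an amount in $[0,2c]$. In particular, every maneuver satisfies $J_\tau\ge W(e_0)-W(e_\tau)$.

### A. Problem Statement

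**Definition 4** *(Efficient Run).* A run is *$(\tau,E)$-efficient* if

$$J_\tau\le W(e_0)+E\qquad\text{and}\qquad\|e_\tau\|_1\le E. \quad\square$$

We seek one head-count policy whose run is efficient with high probability, for every $m\le\bar m$ and every initial configuration. Both $W(e_0)$ and $\|e_0\|_1$ can be of order $m$, and we want $\tau$ and $E$ to be much smaller.

### B. Outline of the PSG–HC Algorithm

There are two kinds of transfers. Small *signals* run along a spanning tree. They keep every bin stocked with agents and carry out a computation. The computation finds an arc on which some optimal flow is large, and a large *hop* then moves agents along that arc. Such a hop does not raise $\Phi$, so the excess cost comes from the signals alone.

## III. Construction of the Feedback-Based Markov Matrix

Fix a bin $r$ with the largest value of $\Theta[r]$, and a spanning tree rooted at $r$.

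**Definition 5** *(Tree Program).* In a tree program of size $s$, each bin holds a triple $(a,u,v)\in[s]\times[s]\times[ns]$ at each instant. From this triple, its index, its reading, and possibly $k$, it computes $(a',u',v')\in[s]^3$. It keeps $a'$, sends $u'$ to its children, and sends $v'$ to its parent. Its next triple consists of $a'$, the message from its parent (zero at the root), and the sum of the messages from its children. □

Fix an integer $q\ge\max(\eta,1)$ and define

$$p=12n^2s^3,\qquad \Pi=p(p+1)q,\qquad B=4n\Pi,\qquad U=10n^4B=\kappa q. \tag{3}$$

Here $\kappa=40n^5p(p+1)$ does not depend on $q$. Let $p_i=p$ if bin $i$ has even depth in the tree, and $p_i=p+1$ otherwise. Tree neighbors thus have coprime moduli.

The program may also order a bin to make one hop of size $\zeta$ along one arc, where $\zeta\ge U$ is a multiple of $\Pi$.

> **Method 1: Markov row of bin $i$ with reading $\hat N$**
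>
> 1. If $\hat N<B$, stay. Otherwise continue.
> 2. Find $z\in[ns^3]$ such that $12nqz$ is nearest to $\hat N$ modulo $p_iq$, taking the smallest in a tie. Write $z=a+su+s^2v$ with $a,u\in[s]$, and evaluate the program to obtain $(a',u',v')$.
> 3. For each tree neighbor $\ell$, choose $x_\ell\in[p(p+1)]$ such that
> $$x_\ell\equiv\begin{cases}12nsu'&\text{if }\ell\text{ is a child}\\12ns^2v'&\text{if }\ell\text{ is the parent}\end{cases}\pmod{p_\ell},$$
> $$\sum_\ell x_\ell\equiv\lfloor\hat N/q\rfloor-12na'\pmod{p_i}.$$
> 4. Let $h=\min(\lfloor\hat N/B\rfloor,10n^4)$. Request a signal of size $\Pi h+qx_\ell$ toward each tree neighbor $\ell$.
> 5. If the program orders a hop of size $\zeta\le\hat N/4$, request it too.
> 6. Each agent joins at most one request, choosing a request of size $t$ with probability $t/\hat N$. With the remaining probability it stays.

The agents that join a request form its *batch*, whose size we denote by $Z$. A signal batch is *regular* if $|Z-t|\le2q$. A hop batch is *regular* if $|Z-t|\le t/2$. There are at most $3n$ batches per instant.

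**Theorem 1** *(Feasibility and Concentration).* Method 1 defines a probability vector that obeys the motion constraints. Conditionally on the past and the readings, every batch satisfies

$$\mathbb P(|Z-t|>2q)\le2e^{-q^2/(5t)}, \tag{4}$$

and every hop batch also satisfies

$$\mathbb P(|Z-t|>t/2)\le2e^{-t/48}. \tag{5}$$

**Proof:** In step 3, assign the required residue modulo $p_i$ to the first tree neighbor and residue zero to the others. Since $p_i$ and $p_\ell$ are coprime, the Chinese remainder theorem determines each $x_\ell$.

The signal requests of a bin sum to at most

$$2n\Pi h=Bh/2\le\tfrac12\min(\hat N,U). \tag{6}$$

The hop adds at most $\hat N/4$, so the probabilities in step 6 sum to less than one.

If the true count is $N$, then $Z$ is binomial with mean $tN/\hat N$, which is within $q$ of $t$. Every request has $t\ge q$, and every hop has $t\ge4q$. Bernstein's inequality (Remark 4), with deviations $q$ and $t/4$, gives (4) and (5). ■

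A bin with too few agents cannot signal. The term $\Pi h$ corrects this by a diffusion of the usual load-balancing type [17]. It is invisible to the registers because it vanishes modulo every $p_iq$.

**Theorem 2** *(Stocking).* Suppose that $m\ge nU$ and all batches are regular. Then, for any program:

1. At most $U$ agents move in signal batches at each instant.
2. Every reading is at least $B$ from instant $T_0=24n^4$ onward.

**Proof:** Put $V_k[i]=\min(N_k[i],U)$ and $d_k[i]=U-V_k[i]$. Each signal request of bin $i$ is within $\Pi$ of $\min(\hat N_k[i],U)/(4n)$. This also holds for the zero requests of a bin with $\hat N_k[i]<B$. Hence each of its signal batches satisfies

$$\big|Z-V_k[i]/(4n)\big|\le\Pi+3q\le2\Pi. \tag{7}$$

Summing over the $2(n-1)$ tree arcs bounds the signal traffic by $U/2+B\le U$.

Let $L$ be the Laplacian of the tree and $P=I-L/(4n)$, which has nonnegative entries. For a bin that sends no hop, (7) gives

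$$N_{k+1}[i]\ge V_k[i]+(Ld_k)[i]/(4n)-B.$$

Therefore

$$0\le d_{k+1}[i]\le(Pd_k)[i]+B. \tag{8}$$

A bin that sends a hop of size $\zeta\ge U$ retains, by (6), at least

$$4\zeta-q-(U/2+2nq)-3\zeta/2\ge U$$

agents. Thus (8) holds for it too.

Since $m\ge nU$, some entry of $d_k$ is zero. Cauchy–Schwarz along tree paths gives $\|d_k\|_2^2\le n^2d_k^TLd_k$. The eigenvalues of $L$ are at most $2n$, so

$$\|Pd_k\|_2^2\le\|d_k\|_2^2-\frac{d_k^TLd_k}{4n}\le\Big(1-\frac1{4n^3}\Big)\|d_k\|_2^2.$$

Iterating (8) yields

$$\|d_k\|_2\le\sqrt n\,Ue^{-k/(8n^3)}+8n^{7/2}B.$$

For $k\ge T_0$, this is at most $9n^4B$. Hence $N_k[i]\ge n^4B$ and $\hat N_k[i]\ge B$. ■

**Theorem 3** *(Emulation).* Suppose that, at instant $k$, every reading is at least $B$ and every batch satisfies $|Z-t|\le2q$. Then, at instant $k+1$, every bin decodes exactly the triple prescribed by Definition 5. No condition on earlier instants is needed.

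**Proof:** Work modulo $p_iq$, so that hop requests and the terms $\Pi h$ vanish. The outgoing requests of bin $i$ sum to

$$q\lfloor\hat N_k[i]/q\rfloor-12nqa'.$$

Its incoming requests sum to $12nq(su+s^2v)$, where $u$ is its parent's message and $v$ is the sum of its children's messages.

The count $N_k[i]$ is within $2q$ of $q\lfloor\hat N_k[i]/q\rfloor$. At most $n$ batches leave the bin and at most $2(n-1)$ enter it. The next reading adds an error of at most $q$. Consequently,

$$\hat N_{k+1}[i]\equiv12nq\,(a'+su+s^2v)+\varepsilon,$$

where $|\varepsilon|\le3q+2q(3n-2)<6nq$.

We have $a'+su+s^2v<ns^3$. The points $12nqz$, for $z\in[ns^3]$, are at least $12nq$ apart modulo $p_iq$. Step 2 therefore recovers the triple. ■

## IV. PSG–HC Algorithm for Shape Formation

We first describe the computation, then place it on the tree, and finally analyze the swarm.

### A. Finding an Arc of an Optimal Flow

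A register can hold only polynomially many values, so it cannot hold a count or the swarm size. The following planner works with residues of rounded counts.

Let $\sigma_0\ge U$ be a multiple of $\Pi$, and put $\sigma_j=2^j\sigma_0$ and $j_{\max}=\lceil\log_2\bar m\rceil$.

> **Method 2: Planner**
>
> For $j=j_{\max},\dots,0$, with $\sigma=\sigma_j$:
>
> 1. For each $i\ne r$, obtain from bins $i$ and $r$, respectively, the residues modulo $100n^3$ of
> $$\Big\lfloor\frac{\hat N[i]}{\sigma}\Big\rfloor\qquad\text{and}\qquad\Big\lfloor\frac{\hat N[r]\,\Theta[i]}{\Theta[r]\,\sigma}\Big\rfloor.$$
> Let $D[i]\in(-50n^3,50n^3]$ represent the first minus the second. Put $D[r]=0$.
> 2. For $i\ne r$, put $b[i]=\lfloor D[i]-\Theta[i]\sum_\ell D[\ell]\rfloor$. Choose $b[r]$ so that $b$ has sum zero.
> 3. If some $b[i]\ge8n^2$, compute an optimal flow $f$ for $b$. Choose an arc $(i,\ell)$ with $f[i,\ell]\ge8n$, output $(i,\ell,j)$, and halt.
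>
> If the loop ends, output "none".

The arc in step 3 exists because the outflow of bin $i$ is at least $b[i]$.

**Theorem 4** *(Correctness of the Planner).* Let $N$ be a count vector with total $m\le\bar m$, and let $e=N-m\Theta$. Suppose that every reading used by Method 2 is within $\sigma_0$ of the corresponding entry of $N$.

1. If the output is "none", then $W(e)\le10n^4c\,\sigma_0$.
2. If the output is $(i,\ell,j)$, then $W(e)\le20n^4c\,\sigma_j$ and $N[i]\ge16\sigma_j$. Moreover, moving any $Z\le2\sigma_j$ agents from $i$ to $\ell$ lowers $W$ by exactly $Z\,C[i,\ell]$.

**Proof:** We show inductively that each visited scale satisfies

$$\|e\|_1\le40n^3\sigma. \tag{9}$$

This holds at the first scale, since $\|e\|_1\le2m$. Assume that it holds at scale $\sigma$, and define

$$\Delta[i]=N[i]-N[r]\frac{\Theta[i]}{\Theta[r]}=e[i]-e[r]\frac{\Theta[i]}{\Theta[r]}.$$

The choice of $r$ gives $|\Delta[i]|\le\|e\|_1$. Before reduction, the difference of the two integers in step 1 is within $3$ of $\Delta[i]/\sigma$. Its absolute value is thus below $50n^3$, so it equals $D[i]$.

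Direct substitution shows that

$$e=\Delta-\Theta\sum_\ell\Delta[\ell].$$

Hence $D-\Theta\sum_\ell D[\ell]$ is within $6n$ of $e/\sigma$ in the $\ell_1$ norm. Rounding adds at most $2n$, so

$$\|e-\sigma b\|_1\le8n\sigma. \tag{10}$$

If step 3 does not halt, then $\|b\|_1<16n^3$, and (10) gives $\|e\|_1\le20n^3\sigma$. This is (9) at the next scale. At the last scale, it gives claim 1 by (1).

If step 3 halts, then (9) and (1) give the bound on $W(e)$. By (10),

$$N[i]\ge e[i]\ge(8n^2-8n)\sigma\ge16\sigma.$$

Apply Theorem 9 in the Appendix to the optimal flow $\sigma f$ for $\sigma b$. It gives an optimal flow for $e$ that carries at least $8n\sigma-4n\sigma\ge2\sigma$ on $(i,\ell)$. Subtracting $Z$ on this arc shows that $W$ falls by at least $Z\,C[i,\ell]$. By subadditivity, it cannot fall by more. ■

**Theorem 5** *(The Planner as a Tree Program).* There is a tree program of polynomial size $s$ with the following property. Whatever triples the bins initially hold, the root holds an output of Method 2 within $T_1\le(nc)^{O(1)}j_{\max}$ instants after resetting itself. The output is based on readings taken during those instants. Neither $s$ nor $T_1$ depends on $q$ or $\sigma_0$.

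**Proof:** Call an integer of polynomial magnitude a *word*. The entries of $D$ and $b$ are words whatever the readings are, and a scale is stored by its index $j$. By Theorem 10 in the Appendix, Method 2 runs on a sequential machine with $O(n)$ words of memory in $(nc)^{O(1)}j_{\max}$ instructions. The graph, $C$, and $\Theta$ are read-only data. We let the machine initialize its memory before reading it.

The root stores the processor state, and every bin stores $O(1)$ words of the memory. Each read, write, or residue query takes a slot of $3n$ instants:

- The root repeats the command to its children throughout the slot.
- Every other bin relays downward the command from its parent.
- The addressed bin performs the write or sends its answer upward.
- Every other bin sends upward the sum received from its children, modulo $s$.

Commands addressed to the root are handled there.

After $n$ instants, all bins hold the current command. After $2n$ instants, every subtree that does not contain the addressed bin sends zero, by induction on its height. Before the slot ends, the root therefore receives a correct answer.

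Repeating a write is harmless. Older commands reach each bin before newer ones, so they cannot undo the initialization. All states and messages consist of $O(1)$ words, which makes $s$ polynomial. ■

### B. Main Result: Convergence and Cost Analysis

Put $T=T_0+T_1+2n$. A *cycle* consists of $T$ instants, and the position within a cycle is its *phase*.

> **Method 3: PSG–HC with a common clock**
>
> The phase is $k\bmod T$. Every agent applies Method 1 with the following program.
>
> 1. At phase $T_0$, the root resets and runs the planner.
> 2. During the last $2n$ phases, the root repeats the planner's output, which is relayed down the tree.
> 3. At phase $T-1$ only, a bin $i$ that holds the output $(i,\ell,j)$ orders a hop of size $\sigma_j$ toward $\ell$.
>
> After $R$ cycles, all agents stay in their bins.

**Theorem 6** *(Near-Optimal Transport from Head Counts).* Under Assumptions 1 and 2, let $0<\delta\le1/2$. There is a head-count policy that stops at an instant

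$$\tau\le(nc)^{O(1)}\log_2^2\bar m$$

and has the following property. For every $m\le\bar m$ and every initial configuration, with probability at least $1-\delta$, the run is $(\tau,E)$-efficient with

$$E=\Lambda\big(\eta+\ln(1/\delta)\big).$$

The instant $\tau$ does not depend on $\eta$ or $\delta$.

**Proof:** Use Method 3 with

$$R=\lceil84n^4c\ln\bar m\rceil,\qquad\tau=RT,$$

$$q=\lceil\eta+5\kappa\ln(6n\tau/\delta)\rceil,\qquad\sigma_0=4cTU.$$

These choices are not circular, since $T$ and $\kappa$ do not depend on $q$.

If $m<nU$, then $J_\tau\le c\tau nU$ and $\|e_\tau\|_1\le2nU$, which proves the claim. Assume now that $m\ge nU$.

Signal requests are at most $U=\kappa q$, and hop requests are at least $U$. By Theorem 1, each batch is irregular with conditional probability at most $2e^{-q/(5\kappa)}$. With probability at least $1-\delta$, all the batches, of which there are at most $3n\tau$, are regular. We work on this event.

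Consider one cycle. No hop occurs before its last instant. By Theorems 2 and 3, the program is emulated exactly from phase $T_0$ to phase $T-1$. By Theorem 5, every bin then holds the planner's output.

Let $N$ be the count vector at phase $T-1$, and let $e$ be its error. Every reading in the cycle is within $TU+q\le\sigma_0$ of $N$, so Theorem 4 applies. All signals of the cycle together change $W$ by at most

$$cTU\le\sigma_0/4. \tag{11}$$

Write $W_\nu$ for the value of $W$ at the start of cycle $\nu$. When a hop and signals occur at the same instant, we account for the hop first.

If the output is $(i,\ell,j)$, then $N[i]\ge16\sigma_j$, so Method 1 accepts the hop. Its batch lies in $[\sigma_j/2,\,3\sigma_j/2]$. By Theorem 4, it leaves $\Phi$ unchanged and lowers $W$ by at least $\sigma_j/2$. With (11), we obtain

$$W_{\nu+1}\le W_\nu-\sigma_j/4,\qquad W_\nu\le W(e)+\sigma_0/4\le21n^4c\,\sigma_j.$$

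If the output is "none", then $W_{\nu+1}\le W(e)+\sigma_0/4\le11n^4c\,\sigma_0$. In both cases,

$$W_{\nu+1}\le\max\Big\{\Big(1-\frac1{84n^4c}\Big)W_\nu,\ 11n^4c\,\sigma_0\Big\}.$$

Since $W_0\le nc\bar m$, the choice of $R$ gives $W_R\le11n^4c\,\sigma_0$. By (1),

$$\|e_\tau\|_1\le22n^4c\,\sigma_0. \tag{12}$$

Only signals raise $\Phi$, and they involve at most $\tau U$ transitions. Hence

$$J_\tau\le\Phi_\tau\le W(e_0)+2c\tau U. \tag{13}$$

The error in (12) and the excess in (13) are polynomial multiples of $q$. Moreover, $q$ is at most a polynomial multiple of $\eta+\ln(1/\delta)$. This proves the claim. ■

In [2], different agents may have different estimation errors. Shared random numbers reduce that situation to Assumption 2, at the price of a worse dependence on $\delta$.

**Corollary 1** *(Private Counting Errors).* Suppose that each agent has its own integer reading, with error at most an integer $\eta\ge1$. Suppose also that all agents share a fresh random number at each instant, independent of the past. Then Theorem 6 holds with $E=\Lambda\eta/\delta$.

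**Proof:** Put $g=\lceil4n\tau\eta/\delta\rceil$, and let the shared number $\omega_k$ be uniform on $[g]$. Each agent rounds its reading down to the grid $g\mathbb Z+\omega_k$, replacing a negative result by zero.

All agents in bin $i$ obtain the rounding of the true count unless a grid point lies in $(N_k[i]-\eta,\,N_k[i]+\eta]$. This has conditional probability at most $2\eta/g$. Except with probability $\delta/2$, the run therefore coincides with one in which each bin has a common reading with error at most $g$. Apply Theorem 6 with parameters $g$ and $\delta/2$. ■

**Remark 1** *(Damage to the Formation).* Until it stops, Method 3 is periodic, and Theorem 6 allows any initial configuration. Suppose that agents are added, removed, or displaced, with $m\le\bar m$ preserved. The guarantee then applies afresh to the $R$ cycles that follow, provided that they are run and are undisturbed. We make no claim about the cost of the cycle in which the damage occurs. □

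## V. PSG–HC Algorithm without a Clock

The root can store the phase in its own register. The initial counts may then encode false hop orders, so we limit all hops to the size $\sigma_0$. Moves remain synchronous, but no agent knows $k$.

> **Method 4: Time-invariant PSG–HC**
>
> Enlarge $s$ so that the root can store a phase, which it increments modulo $T$. Every register value is interpreted as containing a valid phase. Every agent applies Method 1 with the following program.
>
> 1. At phase $T_0$, the root resets and runs the planner.
> 2. At phase $T-n$ only, the root issues the planner's output, which is relayed down the tree.
> 3. A bin $i$ that receives or issues $(i,\ell,j)$ immediately orders a hop of size $\sigma_0$ toward $\ell$.

**Theorem 7** *(Time-Invariant Policy).* Under Assumptions 1 and 2, let $1\le\gamma\le\bar m^{1/3}$, $\eta\le\sqrt{\bar m/\gamma}$, and $0<\delta\le1/2$. There are a time-invariant head-count policy and an instant $\tau\le\Lambda\gamma$ with the following property. For every $m\le\bar m$ and every initial configuration, with probability at least $1-\delta$, the run is $(\tau,E)$-efficient with

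$$E=\Lambda\,\frac{\bar m}{\gamma}\ln(1/\delta).$$

The policy continues to send signals after $\tau$.

**Proof:** Use Method 4 with

$$Q=\bar m/\gamma,\qquad R=\lceil4nc\gamma\rceil,\qquad\tau=(R+2)T,$$

$$H=40cT\kappa\ln(6n\tau/\delta),\qquad q=\lceil H\sqrt Q\rceil,\qquad\sigma_0=4cTU\lceil Q/q\rceil.$$

Then $q\ge\eta$, and

$$\max(Q,\,4cTU)\le\sigma_0\le4cT\kappa(Q+q).$$

Since $q^2\ge HQ$ and $q^2\ge Hq$, we have $q^2\ge5\sigma_0\ln(6n\tau/\delta)$. No request exceeds $\sigma_0$. By (4), with probability at least $1-\delta$, every batch before $\tau$ satisfies $|Z-t|\le2q$. All batches are then regular.

Assume that $m\ge nU$. By Theorems 2 and 3, the emulation is exact from instant $T_0$ onward, even during hops.

Let $k^*<2T$ be the first instant at or after $T_0+n$ with phase zero. Commands present at instant $T_0$ have left the tree by $k^*$. An output issued at phase $T-n$ reaches every bin within the same cycle. From $k^*$ onward, the only hop in each cycle is therefore the one selected by the planner in that cycle.

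Apply Theorem 4 to the counts at the instant of the hop, or at the end of the cycle if the output is "none". As in Theorem 6, the hop is accepted, leaves $\Phi$ unchanged, and lowers $W$ by at least $\sigma_0/2$. By (11),

$$W_{\nu+1}\le\max\{W_\nu-\sigma_0/4,\ 11n^4c\,\sigma_0\}.$$

We always have $W\le nc\bar m\le R\sigma_0/4$. Thus $W\le11n^4c\,\sigma_0$ after $R$ cycles. At most $2T$ instants remain before $\tau$, and they raise $W$ by at most $\sigma_0/2$.

Before $k^*$, there are at most $2nT$ hops, each with at most $2\sigma_0$ agents. Hence

$$\|e_\tau\|_1\le24n^4c\,\sigma_0,\qquad J_\tau\le W(e_0)+2c(\tau U+4nT\sigma_0).$$

If $m<nU$, we use instead the trivial bounds $\|e_\tau\|_1\le2nU$ and $J_\tau\le c\tau nU$.

Up to polynomial factors, $\sigma_0$ is at most $Q\ln(1/\delta)$, and $\tau U$ is at most $\gamma\sqrt Q\ln(1/\delta)$. Finally, $\gamma\le\bar m^{1/3}$ gives $\gamma\sqrt Q\le Q$. ■

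## VI. Lower Bounds

In this section, all costs are one and all readings are exact. The policies may also use $m$. Agents remain anonymous and memoryless, and they sample independently.

**Theorem 8** *(Necessity of Feedback and of the Clock).* Let $\tau\ge1$. Suppose that, from every initial configuration of $m$ agents, the run of a policy is $(\tau,E)$-efficient with probability at least $3/4$.

**(a)** Let there be two bins, with $\Theta=(1/2,1/2)$ and $m$ even. If the policy uses no feedback, then $E+1\ge m/7$, even if it uses a clock.

**(b)** Let the graph be a path with $n=2\rho+3$ bins, with $\Theta$ uniform and $m$ divisible by $n$. If the policy is time-invariant and uses only the counts within $\rho\ge0$ edges of the agent, then

$$\tau(E+1)\ge\frac1{2n}\Big\lfloor\frac m{4n^2}\Big\rfloor.$$

**Proof:** (a) Let $\pi$ be the probability that an agent starting in bin 1 leaves it before $\tau$. Without feedback, $\pi$ does not depend on the configuration.

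If all agents start in bin 1, an efficient run requires at least $(m-E)/2$ of them to leave. Hence $m\pi\ge3(m-E)/8$.

If the swarm starts at the target, the number that leave bin 1 is binomial with mean $m\pi/2$. It is at most $E$ on an efficient run. Remark 4 gives $m\pi/2\le E+1$. The two inequalities imply $19E+16\ge3m$, which proves (a).

(b) On a path, $W(e)=\sum_{i<n}|F_i|$, where $F_i=e[1]+\dots+e[i]$. Therefore $\Phi$ is a sum over the edges. The term of edge $(i,i+1)$ is $|F_i|$ plus the number of crossings so far, and it never decreases. By (1), every efficient run satisfies

$$\Phi_k\le W(e_0)+E+nE/2\le W(e_0)+nE\qquad(k\le\tau). \tag{14}$$

The middle bin $o=\rho+2$ sees only the bins $2,\dots,n-1$. Call its view *small* if

$$\sum_{i=2}^{n-1}|e[i]|\le m/n.$$

Any small view extends to a configuration with $F_o=0$, by taking

$$e[1]=-\sum_{i=2}^{o}e[i],\qquad e[n]=-\sum_{i=o+1}^{n-1}e[i].$$

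Both end counts are nonnegative, since their targets equal $m/n$.

Start from this configuration, and let $Z$ agents move from $o$ to $o+1$ at instant zero. The term of this edge rises from zero to at least $Z$. By (14), $\mathbb P(Z\le nE)\ge3/4$. Since $Z$ is binomial, Remark 4 gives

$$\mathbb E Z\le nE+1. \tag{15}$$

The policy is time-invariant, so (15) holds conditionally at every instant at which the view is small.

Put $x=\lfloor m/(4n^2)\rfloor$. If $E>x$, the claim is immediate. Otherwise, start with $e[1]=x$, $e[n]=-x$, and all other errors zero. On an efficient run, (14) gives

$$W(e_k)\le2nx\le m/(2n).$$

By (1), every view is then small. At least $x-E$ agents must also move from $o$ to $o+1$. Counting the expected number of such moves at instants with a small view, we obtain

$$\tfrac34(x-E)\le\tau(nE+1).$$

Since $n\ge3$, this implies $x\le2n\tau(E+1)$. ■

**Remark 2** *(The Value of Time Inhomogeneity).* Take $\bar m=m$ and a fixed path as in Theorem 8(b). Theorems 7 and 8 determine the best error and excess of time-invariant local policies as $m/\tau$, for times up to about $m^{1/3}$, with both quantities understood up to polylogarithmic factors. Theorem 6 makes time, error, and excess all polylogarithmic. A clock therefore achieves what no bounded increase in sensing radius can achieve on all graphs. □

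**Remark 3** *(Comparison with PSG–OT).* Take two bins with $\Theta=(1/2,1/2)$, and start all agents in the first. Sampling the optimal plan independently sends a $\mathrm{Binomial}(m,1/2)$ number of agents to the second. For large $m$, this overshoots $m/2$ by at least $\sqrt m/2$ with probability above $0.15$.

An overshoot $y$ raises $\Phi$ by $2y$, whereas an efficient run here has $\Phi_\tau-\Phi_0\le3E/2$. Such runs therefore require $E\ge\sqrt m/2$, even with exact global feedback. With exact counts, fixed $\delta$, and $\bar m\le m^{O(1)}$, Theorem 6 gives polylogarithmic $E$. □

## VII. Conclusion

On a known graph with positive integer costs, a synchronous swarm of memoryless agents can attain the optimal transport cost up to an additive term polylogarithmic in the bound on its size. The agents need only a common clock and sufficiently accurate counts of their own bins. Without the clock, the excess can still be made sublinear, but it must be traded against time.

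These results identify the information that optimal guidance requires. They do not yet give a practical controller: the polynomial factors are large, the final formation is approximate, and we report no simulations or experiments. Reducing the dependence on the number of bins, allowing asynchronous motion, and determining the time-invariant trade-off beyond time $m^{1/3}$ remain open.

## Appendix

The following facts are standard. We include the two flow arguments in the form used above; see [15], [16], [18].

**Theorem 9** *(Proximity of Optimal Flows).* Let $f$ be an optimal flow for $b$, and let $b'$ have sum zero. Some optimal flow $f'$ for $b'$ differs from $f$ by at most $\|b-b'\|_1/2$ on every arc.

**Proof:** Among the optimal flows for $b'$, choose $f'$ to minimize $\|f'-f\|_1$. Decompose $f'-f$ into weighted simple paths and cycles that use an arc forward only where $f'>f$, and backward only where $f'<f$. The paths can be chosen to have total weight $\|b-b'\|_1/2$.

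If a cycle $g$ occurs, then $f+g$ and $f'-g$ are flows for $b$ and $b'$, respectively. Optimality forces $g$ to have cost zero. Then $f'-g$ is optimal and closer to $f$, a contradiction. Only paths occur, and the bound follows. ■

**Theorem 10** *(Optimal Flow in Small Memory).* Suppose that $b$ is an integer vector with sum zero and $\|b\|_1\le n^{O(1)}$. With the graph and costs available as read-only data, an optimal flow for $b$ can be found in $(nc)^{O(1)}$ steps, using $O(n)$ integers of magnitude $(nc)^{O(1)}$.

**Proof:** Start with the integer flow that routes $b$ along a spanning tree, and store only the arcs carrying flow. Repeat the following pass.

Use the Bellman–Ford algorithm, which needs $O(n)$ integers, to find a simple negative cycle in the residual graph. If there is none, the flow is optimal. Otherwise, push one unit around it.

Then, while the support contains a cycle when directions are ignored, push flow around that cycle in a direction that does not raise the cost, until an arc empties. Two opposite arcs count as such a cycle. Some arc does decrease, since all costs are positive.

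After each pass, the support is a forest, so it never has more than $2n$ arcs. The cost is a nonnegative integer, starts at most $nc\|b\|_1$, and falls in each pass. This bounds the number of passes and all stored values. ■

**Remark 4** *(Binomial Variables).* For a binomial variable $Z$ and $y>0$, Bernstein's inequality [19] gives

$$\mathbb P(|Z-\mathbb EZ|\ge y)\le2\exp\Big(-\frac{y^2}{2\,\mathbb EZ+2y/3}\Big).$$

Every median of $Z$ is within one of its mean [20]. Hence $\mathbb P(Z\le x)\ge3/4$ implies $\mathbb EZ\le x+1$. □
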